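\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\acc}{\operatorname{acc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{The worst case of a termination criterion for stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baghal, Paquette and Vavasis stop constant step-size stochastic gradient descent (SGD) on the logistic or hinge loss as soon as one new example has margin at least one. Their guarantees concern isotropic Gaussian classes. We study the test on arbitrary i.i.d.\ data in $\R^d$, assuming only that SGD starts at the origin and that the step-size times the median squared length of an example is at least a fixed constant. The test always terminates, and its worst-case expected running time is $2^{d+o(d)}$ for both losses. The lower bound holds for linearly separable distributions on $d$ points. For the hinge loss, the worst-case probability of running for $e^{x\sqrt d}$ iterations tends to $e^{-x^2}$, and so does the worst-case probability of returning a classifier with accuracy at most $e^{-x\sqrt d}$. With unbounded features in a Hilbert space, the test may never fire. The method also gives a sharp inequality for every random walk from the origin of $\R^d$: leaving aside the initial step, the first step that is not obtuse to the current position has expected index at most $2^{d+1}$.
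\end{abstract}

\section{Introduction}

A linear classifier is commonly trained by applying stochastic gradient descent (SGD) to the problem
\begin{equation}\label{eq:problem}
\min_{\btheta\in\R^d}\ \bE\,\ell(\bxi^T\btheta).
\end{equation}
Here $\ell$ is the logistic or hinge loss, and $\bxi=(2y-1)\bm{\zeta}$ is a random feature vector $\bm{\zeta}$ signed by its label $y\in\{0,1\}$. \citet{BPV} proposed a very cheap way to end such a run: stop at the first iterate $\btheta_k$ for which a new example satisfies $\bxi^T\btheta_k\ge1$.

Their analysis assumes that $\bxi\sim N(\bm{\mu},\sigma^2I_d)$. When $\sigma/\|\bm{\mu}\|$ is small, they bound the expected number of iterations independently of $d$. When it is large, they prove finiteness for small step-sizes. They also bound the components of the final iterate orthogonal to the optimal classifier. Their experiments reach further than this theory. They use heavy-tailed data and images, together with a version of the test that reuses the next training example and is not analyzed. The extension to kernels is left to later work. Since nothing in the test refers to the Gaussian model, we ask:
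\begin{center}
How long can the test take, and how poor can its output be, on a general distribution?
\end{center}
Without a margin or a moment condition, it is not clear that the worst case is finite. We show that it is, and that it is governed by the number of pairwise obtuse directions in $\R^d$. Each such direction can double the expected running time.

\paragraph{Our contributions.} Let SGD start at $\bm 0$ with a constant step-size $\alpha$, and suppose that $\alpha\|\bxi\|^2\ge\beta$ with probability at least $1/2$. The following results hold for both versions of the test.
\begin{enumerate}
\item For $d\ge2$, we construct linearly separable distributions on $d$ points for which the expected running time is $\Omega(2^d(1+\beta^{-2}))$ with the hinge loss and $\Omega(2^de^{1/(48\beta)})$ with the logistic loss.
\item We prove upper bounds for every distribution. For the hinge loss they match the lower bound within a factor $O(d)$, for all $\beta$. For the logistic loss they show that the worst case is $2^{d+o(d)}$ for fixed $\beta$, and $e^{\Theta(1/\beta)}$ as $\beta\to0$ for fixed $d\ge2$.
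\item On separable data, the output can misclassify almost every example. For the hinge loss and fixed $\beta$, we find the exact limit as $d\to\infty$ of the worst-case probability of accuracy at most $e^{-x\sqrt d}$, and of running time at least $e^{x\sqrt d}$. Both limits equal $e^{-x^2}$.
\item In infinite dimension, with unbounded features, the test can fail to terminate with probability arbitrarily close to one.
\end{enumerate}
Thus finite termination extends from the Gaussian model to all distributions on $\R^d$ that meet the scale condition, while the dimension-free running time and the near-optimal accuracy do not. Our examples contain vectors of very different lengths. For the hinge loss we show that exponential growth in $d$ requires this.

\paragraph{Related works.} The closest work is \citet{BPV}; see also the thesis of \citet{Baghal}. Other stopping rules for SGD use a validation set \citep{Prechelt}, gradient estimates \citep{Patel}, or confidence sequences \citep{ALBJ}. \citet{BLR} study gradient descent stopped at an oracle time for Gaussian mixtures. These works do not treat the margin test.

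SGD on the hinge loss is the perceptron with margin. On data of radius $\rho$ that are separable with margin $\gamma$, the argument of \citet{Novikoff} limits its updates to $(2/\alpha+\rho^2)/\gamma^2$; see \citet{HR}. It is also classical that the total number of perceptron updates can be exponential \citep{MP}. The margin test depends on a different quantity, the length of the opening run of margin mistakes on i.i.d.\ data. We know of no earlier distribution-free bound on this run.

Three ideas below have earlier sources. Deriving distribution-free inequalities from packing facts goes back to \citet{Katona}; see also \citet{AY} and \citet{LM}. Those inequalities involve a fixed number of i.i.d.\ vectors, whereas ours concern a stopping time. Our examples reduce SGD to ties among the records of a discrete distribution, where the role of squared hazard rates is known from \citet{Vervaat}. Finally, Lemma~\ref{lem:walk} uses the standard device of controlling a non-reversible chain by its Dirichlet form; see, \emph{e.g.}, \citet{GL}.

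\section{Background and preliminaries}

Vectors are written in bold, and $\bar{\bx}=\bx/\|\bx\|$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. We use two classical tools.

\paragraph{Obtuse vectors.} Two vectors are \emph{obtuse} if their inner product is strictly negative. At most $d+1$ vectors in $\R^d$ are pairwise obtuse, and the vertices of a centered regular simplex attain this number \citep{Rankin}.

We also need linearly independent examples. Let $\gamma_i=2^{-i}$ for $1\le i\le m$, where $m\le\infty$. Let $G$ have unit diagonal and off-diagonal entries $-\gamma_i\gamma_j$. Then $G$ is bounded and $G\succeq I-\bm{\gamma}\bm{\gamma}^T\succeq\frac23I$. Hence
\begin{equation}\label{eq:gram}
\bu_i=G^{1/2}\bm e_i
\end{equation}
are linearly independent, pairwise obtuse unit vectors in $\R^m$, or in $\ell^2$ if $m=\infty$. Each has a positive inner product with $G^{-1/2}\bm{\gamma}$.

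\paragraph{Halfspaces.} Let $\cP_k$ be the empirical measure of $k$ independent samples from a distribution $\cP$ on $\R^d$. Let $\Delta_k$ be the supremum of $|\cP_k(H)-\cP(H)|$ over closed halfspaces $H$. The Vapnik--Chervonenkis inequality and Sauer's lemma \citep[Chapters 12 and 13]{DGL} give
\[
\bP(\Delta_k>\tfrac18)\le8\left(\frac{ek}{d+1}\right)^{d+1}e^{-k/2048}\qquad\text{for }k>2(d+1).
\]
The right-hand side is at most $e^{-k/4096}$ once $k\ge Cd$. Therefore
\begin{equation}\label{eq:vc}
\sum_{k\ge1}\bP(\Delta_k>\tfrac18)\le Cd.
\end{equation}

\section{Stopping criterion on general distributions}

Let $\cP$ be the law of $\bxi$. Every law arises from a balanced classification problem, by taking the two classes to be $\cP$ and its reflection. The \emph{accuracy} of $\btheta$ is $\acc(\btheta)=\cP\{\bx:\bx^T\btheta>0\}$. We call $\cP$ \emph{linearly separable} if some $\btheta$ has accuracy one.

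SGD applied to \eqref{eq:problem} is the recursion
\begin{equation}\label{eq:sgd}
\btheta_0=\bm0,\qquad\btheta_{k+1}=\btheta_k+\alpha\,g(\bxi_{k+1}^T\btheta_k)\,\bxi_{k+1},
\end{equation}
where $g(t)=1/(1+e^t)$ for the logistic loss and $g(t)=1_{\{t\le1\}}$ for the hinge loss. In both cases
\begin{equation}\label{eq:g}
0\le g\le1,\qquad g(t)\ge\tfrac14\ \text{ for }t<1,\qquad g(t)\ge\tfrac12\ \text{ for }t\le0.
\end{equation}

\paragraph{Termination test.} Round $k=0,1,\dots$ draws a test sample $\hat{\bxi}_k$ and a training sample $\bxi_{k+1}$, both with law $\cP$ and independent of earlier rounds. In the \emph{fresh-sample} version the two are independent. In the \emph{zero-overhead} version they are equal. A vector $\bx$ \emph{passes at} $\btheta$ if it lies in $\Gamma_{\btheta}=\{\bx:\bx^T\btheta\ge1\}$. Define
\[
T=\inf\{k\ge1:\hat{\bxi}_k\in\Gamma_{\btheta_k}\},\qquad N=T+1.
\]
The algorithm runs for $N$ rounds and returns $\btheta_T$. For the analysis we let \eqref{eq:sgd} continue afterwards. Unless stated otherwise, each result covers both losses and both versions of the test.

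Let $\cF_k$ be generated by rounds $0,\dots,k-1$, so that $\btheta_k$ and $\{k<N\}$ are $\cF_k$-measurable. Put $h(\btheta)=\cP(\Gamma_{\btheta})$, and let $K$ be the number of rounds $k<N$ whose training sample passes at $\btheta_k$. Conditioning on $\cF_k$ gives
\begin{equation}\label{eq:budget}
\bE[K]=\bE\sum_{k<N}h(\btheta_k)=\sum_k\bP(T=k)\le1.
\end{equation}

Shrinking the data delays termination indefinitely, so a scale must be fixed.

\begin{assumption}\label{as:scale}
For some $\beta>0$, the set $R=\{\bx:\alpha\|\bx\|^2\ge\beta\}$ satisfies $\cP(R)\ge1/2$.
\end{assumption}

We fix $\alpha>0$ and write $\cD(d,\beta)$ for the class of such distributions on $\R^d$. Every $\cP$ with $\cP(\{\bm0\})<1/2$ belongs to it for some $\beta$.

\subsection{Towers}

All our examples have the same form. A \emph{tower} consists of a finite, possibly empty, \emph{base} $\cX_0$ and of finitely or countably many points $\bv_j=M_j\bu_j$, $j\ge1$. The \emph{directions} $\bu_j$ are unit vectors that are obtuse to each other and to every point of the base. Base points have \emph{level} $0$, and $\bv_j$ has level $j$.

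For a distribution on a tower, let $p_j$ be the mass of $\bv_j$ and let $q_j=\sum_{i\ge j}p_i$. Let $j_k$ be the highest level among $\bxi_1,\dots,\bxi_k$, with $j_0=0$. When the lengths $M_j$ grow quickly, the highest point seen so far is the only point that SGD classifies correctly.

\begin{lemma}[Masking]\label{lem:mask}
Given a base, directions, and integer horizons $n_j$, there are lengths with $\alpha M_j^2\ge\beta$ for which the following holds. If $j_k=j\ge1$ and $k\le n_j$, then $\bv_j^T\btheta_k\ge1$, and $\bx^T\btheta_k<0$ for every other point $\bx$ of the tower.
\end{lemma}

\begin{proof}
Choose the lengths in order, and let $\rho$ be the largest length below level $j$ (zero if there is no such point). Before $\bv_j$ is first drawn, the iterate is a nonnegative combination of points obtuse to $\bv_j$. By \eqref{eq:g}, its first copy therefore receives weight at least $\alpha/2$. Thus $\btheta_k=a\bv_j+\bw$, where $a\ge\alpha/2$ and $\bw$ is a nonnegative combination of lower points with $\|\bw\|\le\alpha n_j\rho$.

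A point of higher level is obtuse to all the points in this combination, so its margin is negative. For the finitely many points $\bx$ of lower level, and for $\bv_j$ itself,
\[
\bx^T\btheta_k\le\tfrac\alpha2M_j\,\bx^T\bu_j+\alpha n_j\rho^2,\qquad
\bv_j^T\btheta_k\ge\tfrac\alpha2M_j^2-\alpha n_j\rho M_j.
\]
Since $\bx^T\bu_j<0$, every sufficiently large $M_j$ works.
\end{proof}

Say that round $k$ is a \emph{tie at level $j$} if $j_k=j\ge1$ and $\hat{\bxi}_k=\bv_j$. Let $T^*$ be the first round that is a tie. Its law does not depend on the lengths. If the base is empty, Lemma~\ref{lem:mask} says that within the horizons the test fires exactly at ties.

\begin{lemma}[Ties]\label{lem:ties}
Suppose that the base is empty and that $\eta_j:=p_j/q_j\le1/2$ for all $j<l$. The probability that no tie occurs at a level below $l$ is at least $\prod_{j<l}\big(1-\eta_j^2/(1-\eta_j)\big)$.
\end{lemma}

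\begin{proof}
The first training sample of level at least $j$ has level exactly $j$ with probability $\eta_j$, independently of the ties at lower levels. Only in that case can $j_k$ equal $j$. It then does so for $1/q_{j+1}$ rounds in expectation, and each is a tie with probability $p_j$. Hence, given no lower tie, a tie at level $j$ has probability at most $\eta_jp_j/q_{j+1}=\eta_j^2/(1-\eta_j)$.
\end{proof}

\section{Analysis of the worst case}

The upper bounds rest on a converse to the tower construction. Take an iterate at which termination is least likely, and forbid the samples that pass at it. This costs at most half of the expected running time, because the forbidden samples are no more frequent than termination itself. We then repeat the step. If the selected iterates are pairwise obtuse, there can be at most $d+1$ repetitions.

To make this precise, call a finite sequence $s=(\bx_1,\dots,\bx_k)$ a \emph{history}, and let $\btheta(s)$ be the iterate that \eqref{eq:sgd} produces from it. A measurable family $\mathcal G$ of nonempty histories is \emph{obtuse} if, for all $s,s'\in\mathcal G$,
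\begin{equation}\label{eq:obtuse}
\text{no entry of $s'$ passes at $\btheta(s)$}\quad\Longrightarrow\quad\btheta(s)^T\btheta(s')<0.
\end{equation}
A time $k$ is \emph{good} if $(\bxi_1,\dots,\bxi_k)\in\mathcal G$, and \emph{bad} otherwise. Time $0$ is always bad.

\begin{lemma}\label{lem:key}
Suppose that, for some obtuse family, the expected number of bad times $k<N$ is at most $B$. Then
\begin{equation}\label{eq:mean}
\bE[N]\le2^{d+1}B.
\end{equation}
Moreover, for $D\ge2$ and $0<\lambda<1/D$,
\begin{equation}\label{eq:laplace}
\bE\big[1-(1-\lambda)^N\big]\le\frac{1+B/D}{(1-1/D)^{d+1}}\left(1-\Big(1-(D\lambda)^{\frac1{d+1}}\Big)^2\right)^{d+1}.
\end{equation}
The same holds if the threshold $1$ in the definition of $\Gamma_{\btheta}$ is replaced by $0$.
\end{lemma}

\begin{proof}
Fix $\lambda,\varepsilon\in(0,1)$. Add to each round an independent clock that rings with probability $\lambda$.

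\textbf{Forbidden sets.} We construct sets $\emptyset=A_0\subseteq A_1\subseteq\cdots$ and put $H_j=\lambda+(1-\lambda)\cP(A_j)$. Given $A_{j-1}$, call $\btheta(s)$ a \emph{candidate} if $s\in\mathcal G$ has no entry in $A_{j-1}$. For a candidate, put
\[
H(\btheta)=\lambda+(1-\lambda)\cP(A_{j-1}\cup\Gamma_{\btheta}).
\]
If candidates exist, choose one, $\btheta^{(j)}$, whose value of $H$ is within $\varepsilon\lambda$ of the infimum. Set $A_j=A_{j-1}\cup\Gamma_{\btheta^{(j)}}$. By \eqref{eq:obtuse} the chosen vectors are pairwise obtuse. The construction therefore ends at some $J\le d+1$, and then every history in $\mathcal G$ has an entry in $A_J$.

Define
\[
\tau_j=1+\min\{k\ge0:\ k=T,\text{ or the clock rings in round }k,\text{ or }\bxi_{k+1}\in A_j\}.
\]
Then $N\ge\tau_0\ge\dots\ge\tau_J$, and $V_j:=\bE[\tau_j]\le1/H_j$. Let $b_j$ be the expected number of bad times in $[\tau_{j+1},\tau_j)$, where $\tau_{J+1}=0$. We have $\sum_jb_j\le B$. Every time before $\tau_J$ is bad, so $V_J=b_J$.

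\textbf{One step.} Let $1\le j\le J$. At a good time $k<\tau_{j-1}$, the iterate $\btheta=\btheta_k$ is a candidate at step $j$. The conditional probability that $\tau_{j-1}=k+1$ is
\[
\kappa(\btheta)=\begin{cases}H(\btheta)&\text{in the zero-overhead version,}\\H_{j-1}+(1-H_{j-1})h(\btheta)&\text{in the fresh-sample version.}\end{cases}
\]
Since $H_{j-1}\ge\lambda$ and $H(\btheta)\le H_{j-1}+(1-\lambda)h(\btheta)$, both versions satisfy
\[
\kappa(\btheta)\ge\lambda+H(\btheta)-H_{j-1}\qquad\text{and}\qquad\kappa(\btheta)\ge(1-H_{j-1})H(\btheta).
\]
Also $H(\btheta)\ge H_j-\varepsilon\lambda$. Hence
\begin{equation}\label{eq:kappa}
\kappa(\btheta)\ge\kappa_j:=\max\big\{H_j-H_{j-1},\ (1-\varepsilon)(1-H_{j-1})H_j,\ \lambda\big\}.
\end{equation}

If $\tau_j<\tau_{j-1}$, then in round $\tau_j-1$ the clock is silent and the training sample lies in $A_j\setminus A_{j-1}$. Summing over rounds gives $\bP(\tau_j<\tau_{j-1})\le(H_j-H_{j-1})V_j$. On the other hand, \eqref{eq:kappa} gives
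\[
\kappa_j\,\bE\,\#\{\text{good }k\in[\tau_j,\tau_{j-1})\}\le\sum_k\bP(\tau_j\le k,\ \tau_{j-1}=k+1)=\bP(\tau_j<\tau_{j-1}).
\]
It follows that $V_{j-1}\le\rho_jV_j+b_{j-1}$, where $\rho_j=1+(H_j-H_{j-1})/\kappa_j$. With $\Pi_j=\rho_1\cdots\rho_j$ and $\Pi_0=1$, we obtain
\begin{equation}\label{eq:unroll}
V_0\le\Pi_jV_j+\sum_{i<j}\Pi_ib_i\qquad(0\le j\le J).
\end{equation}

\textbf{The mean.} By \eqref{eq:kappa}, $\rho_j\le2$. Taking $j=J$ in \eqref{eq:unroll} gives $V_0\le2^{d+1}B$. Moreover,
\[
V_0=\sum_{k\ge0}(1-\lambda)^k\,\bP(N>k)=\frac1\lambda\,\bE\big[1-(1-\lambda)^N\big].
\]
Letting $\lambda\to0$ proves \eqref{eq:mean}.

\textbf{The generating function.} Let $\lambda<1/D$, and put
\[
F(y)=\big(2-y^{-1/(d+1)}\big)^{d+1},\qquad\omega=\big((1-\varepsilon)(1-1/D)\big)^{-(d+1)}.
\]
On $[1,\infty)$ the function $F$ increases, while $F(y)/y=\big(1-(1-y^{-1/(d+1)})^2\big)^{d+1}$ decreases. If $H_{i-1}<1/D$, then \eqref{eq:kappa} gives
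\[
\rho_i\le\frac{2-H_{i-1}/H_i}{(1-\varepsilon)(1-1/D)}.
\]
The function $t\mapsto\log(2-e^{-t})$ is concave on $[0,\infty)$ and vanishes at $0$. Apply Jensen's inequality to the numbers $\log(H_l/H_{l-1})$, $1\le l\le i$, padded with zeros to $d+1$ terms. This yields $\Pi_i\le\omega F(H_i/\lambda)$ whenever $i=0$ or $H_{i-1}<1/D$.

If some $H_j\ge1/D$, use the first such $j$ in \eqref{eq:unroll}, together with $V_j\le1/H_j$. Otherwise use $j=J$ and $V_J=b_J$. In either case the two monotonicity properties give
\[
V_0\le\omega\,(D+B)\,F\big(1/(D\lambda)\big).
\]
Multiplying by $\lambda$ and letting $\varepsilon\to0$ proves \eqref{eq:laplace}. The value of the threshold was never used.
\end{proof}

We now state the main results.

\begin{theorem}[Lower bounds]\label{thm:lower}
For $d\ge2$ and $\beta>0$,
\[
\sup_{\cP\in\cD(d,\beta)}\bE[N]\ \ge\ \begin{cases}c\,2^d\,(1+\beta^{-2}+d^{1-\beta})&\text{for the hinge loss,}\\c\,2^d\,e^{1/(48\beta)}&\text{for the logistic loss.}\end{cases}
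\]
Apart from the term $d^{1-\beta}$, these bounds hold for linearly separable distributions on $d$ points.
\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:upper}
For every $\cP\in\cD(d,\beta)$,
\[
\bE[N]\ \le\ \begin{cases}C\,d\,2^d\,(1+\beta^{-2})&\text{for the hinge loss,}\\2^d\exp\big(C(1+\sqrt d/\beta)\log(2d)\big)&\text{for the logistic loss.}\end{cases}
\]
For the hinge loss, if $\Lambda:=\alpha\bE\|\bxi\|^2$ is finite, then also
\begin{equation}\label{eq:moment}
\bE[N]\le Cd\,(1+\Lambda^2)/\beta^2.
\end{equation}
\end{theorem}

In particular, the expected time is finite for every step-size on the Student $t$ data used by \citet{BPV}. The term $d^{1-\beta}$ shows that the factor $d$ in the hinge bound cannot be replaced by a smaller power of $d$ for all $\beta$. The two losses also behave differently as the step-size shrinks. In fixed dimension $d\ge2$ the worst case is $\Theta(\beta^{-2})$ for one and $e^{\Theta(1/\beta)}$ for the other.

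If $\beta$ is a median of $\alpha\|\bxi\|^2$, then $\Lambda/\beta$ is the ratio of the mean to the median of $\|\bxi\|^2$. By \eqref{eq:moment}, exponential time for the hinge loss requires this ratio, or $1/\beta$, to be exponentially large.

An expectation of order $2^d$ comes from rare runs. The next theorem describes what can happen with constant probability, for both time and accuracy.

\begin{theorem}[Tails and accuracy]\label{thm:tail}
Fix $\beta>0$ and $x>0$.
\begin{enumerate}
\item There are linearly separable distributions in $\cD(d,\beta)$, each on $d$ points, such that
\[
\liminf_{d\to\infty}\ \bP\big(T\ge e^{x\sqrt d}\text{ and }\acc(\btheta_T)\le e^{-x\sqrt d}\big)\ge e^{-x^2}.
\]
\item For the hinge loss this is the exact worst case:
\[
\lim_{d\to\infty}\sup_{\cP\in\cD(d,\beta)}\bP\big(T\ge e^{x\sqrt d}\big)=\lim_{d\to\infty}\sup_{\cP\in\cD(d,\beta)}\bP\big(\acc(\btheta_T)\le e^{-x\sqrt d}\big)=e^{-x^2}.
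\]
\item For the logistic loss there is a constant $C_\beta$ such that $T$ and $1/\acc(\btheta_T)$ are at most $e^{C_\beta\sqrt d\log d}$ with probability tending to one, uniformly over $\cD(d,\beta)$.
\end{enumerate}
\end{theorem}

A kernel method runs \eqref{eq:sgd} in a Hilbert space. There, termination itself can fail.

\begin{theorem}[Infinite dimension]\label{thm:hilbert}
For all $\alpha,\beta,\varepsilon>0$ there is a linearly separable distribution on $\ell^2$, with unbounded countable support and satisfying Assumption~\ref{as:scale}, such that $\bP(T=\infty)\ge1-\varepsilon$.
\end{theorem}

With threshold zero no scale assumption is needed, and the worst case can be found exactly.

\begin{theorem}[Zero threshold]\label{thm:zero}
Let $N_0=\inf\{k\ge2:\bxi_k^T\btheta_{k-1}\ge0\}$. For every $d\ge1$, the supremum of $\bE[N_0]$ over all distributions on $\R^d$ equals $2^{d+1}$.
\end{theorem}

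For the hinge loss, $N_0=\inf\{k\ge2:\bxi_k^T(\bxi_1+\dots+\bxi_{k-1})\ge0\}$. This is the statement about random walks in the abstract.

\subsection{Lower bounds, proof of Theorem \ref{thm:lower}}

Each level of a tower can double the expected time spent below it. A very rare point is seldom drawn, but once it has been drawn the test must wait for its next appearance.

\begin{proposition}[Doubling]\label{prop:double}
Fix a base $\cX_0\subseteq R$ and $m\ge0$ directions of a tower in $\R^d$. Let $\mathcal Q$ be a distribution on $\cX_0$ and let $n_0\ge0$ be an integer. Suppose that when SGD is run on $\mathcal Q$, with probability at least $1/2$ no point of $\cX_0$ passes at any of $\btheta_0,\dots,\btheta_{n_0}$. Then the supremum of $\bE[N]$, over the lengths and over distributions in $\cD(d,\beta)$ supported on the tower, is at least $2^{m-1}(n_0+1)$.
\end{proposition}

\begin{proof}
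Fix $\delta\in(0,1/2)$. Put $p_j=\delta^j$ for $1\le j\le m$, and distribute the remaining mass $1-q_1$ according to $\mathcal Q$. Note that $p_j/q_j\ge1-\delta$.

Declare time $0$ \emph{alive}. Declare time $k+1$ alive if $k$ is alive and the following both hold:
\begin{enumerate}
\item[(a)] round $k$ is not a tie;
\item[(b)] if $j_{k+1}=0$, then $k+1\le n_0$ and no base point passes at $\btheta_{k+1}$.
\end{enumerate}
The law of the number $N^*$ of alive times does not depend on the lengths. Choose them by Lemma~\ref{lem:mask}, with all horizons equal to $n$.

If $k+1$ is alive and $k\le n$, then the test does not fire in round $k$. For $j_k\ge1$ this follows from (a) and Lemma~\ref{lem:mask}. For $j_k=0$, no base point passes at $\btheta_k$ because $k$ is alive, and every $\bv_j$ has nonpositive margin. Hence $N\ge\min(N^*,n)$. Since $n$ is arbitrary, it suffices to bound $\bE[N^*]$ from below.

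Let $V_j$ be the expected number of alive times with $j_k=j$. By hypothesis,
\[
V_0\ge\tfrac12(1-q_1)^{n_0}(n_0+1).
\]
From an alive time at a level below $j$, the next time is alive at level $j$ with probability at least $(1-\delta)p_j$. The factor $1-\delta$ accounts for a tie by a fresh test sample. From an alive time at level $j$, the next time is again alive at level $j$ with probability at least $1-q_j$. Therefore
\begin{equation}\label{eq:doubling}
V_j\ge\frac{(1-\delta)p_j}{q_j}\sum_{i<j}V_i\ge(1-\delta)^2\sum_{i<j}V_i.
\end{equation}
It follows that $\bE[N^*]\ge(1+(1-\delta)^2)^mV_0$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $r=\sqrt{\beta/\alpha}$ and fix a unit vector $\bw$. By \eqref{eq:gram}, its orthogonal complement contains linearly independent, pairwise obtuse unit vectors $\bu_0,\dots,\bu_{d-2}$. Use the directions $\bu_1,\dots,\bu_{d-2}$, and let $\mathcal Q$ be uniform on
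\[
\cX_0=\{r\bw+\epsilon\bu_0,\ -r\bw+\epsilon\bu_0\}.
\]
This tower consists of $d$ linearly independent points, so every distribution on it is linearly separable.

Given $n_0$, choose $\epsilon>0$ with $\alpha\epsilon^2n_0\le1/2$. Run SGD on $\mathcal Q$, and put $y_k=r\bw^T\btheta_k$ and $z_k=\epsilon\bu_0^T\btheta_k$. The margins of the base points are $z_k\pm y_k$, and $0\le z_k\le1/2$ for $k\le n_0$. Moreover,
\[
y_{k+1}=y_k+\beta s_k\,g(z_k+s_ky_k)
\]
with independent uniform signs $s_k$. Proposition~\ref{prop:double} gives the lower bound $2^{d-3}(n_0+1)$ provided that
\begin{equation}\label{eq:strip}
\bP\Big(\max_{k\le n_0}|y_k|\ge\tfrac12\Big)\le\tfrac12.
\end{equation}

\textbf{Hinge loss.} Until it leaves $(-1/2,1/2)$, the sequence $y_k$ is a simple random walk with step $\beta$. Kolmogorov's maximal inequality bounds the probability in \eqref{eq:strip} by $4n_0\beta^2$. We may thus take $n_0=\lfloor1/(8\beta^2)\rfloor$.

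\textbf{Logistic loss.} Take $n_0=\lfloor e^{1/(48\beta)}/3\rfloor$. If $n_0=0$, then \eqref{eq:strip} is trivial. Otherwise $\beta<1/4$. On $[-1,1]$ we have $g'\le-1/6$. So for $1/4\le y_k<1/2$, the conditional mean increment is
\[
\tfrac\beta2\big(g(z_k+y_k)-g(z_k-y_k)\big)\le-\beta/24.
\]
The symmetric bound holds for negative $y_k$, and the increments lie in $[-\beta,\beta]$. By Hoeffding's lemma, $\exp(|y_k|/(12\beta))$ is a supermartingale while $|y_k|\in[1/4,1/2)$ and $k\le n_0$.

An excursion of $|y_k|$ into $[1/4,\infty)$ starts below $1/4+\beta$. By optional stopping, it reaches $1/2$ by time $n_0$ with probability at most $e^{1/12-1/(48\beta)}$. There are at most $n_0$ excursions, and $e^{1/12}/3<1/2$. This proves \eqref{eq:strip}.

\textbf{The term $d^{1-\beta}$.} This term matters only for $\beta<1$. Let $\mathcal Q$ be uniform on the points $r(\bm e_i+\epsilon\bm1)$, $1\le i\le d$. Take $d$ directions proportional to $\epsilon'\bm1-\bm e_j$, where $0<\epsilon'<\epsilon/(1+d\epsilon)$. They form a tower, since
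\[
(\epsilon'\bm1-\bm e_j)^T(\bm e_i+\epsilon\bm1)\le\epsilon'(1+d\epsilon)-\epsilon<0
\]
and $(\epsilon'\bm1-\bm e_i)^T(\epsilon'\bm1-\bm e_j)=\epsilon'(d\epsilon'-2)<0$ for $i\ne j$.

Let $t=\lceil1/\beta\rceil\ge2$ and $n_0=\lfloor d^{1-1/t}\rfloor$. The probability that some point appears $t$ times in $n_0$ draws is at most $d(n_0/d)^t/t!\le1/2$. If none does, every base margin up to time $n_0$ is at most $\beta(t-1)+\beta n_0(2\epsilon+d\epsilon^2)$. This is below $1$ for small $\epsilon$. Proposition~\ref{prop:double} now gives the lower bound $2^{d-1}d^{1-\beta}$.
\end{proof}

\subsection{Upper bounds, proof of Theorem \ref{thm:upper}}

A sample that fails the test may still have a positive margin. To obtain \eqref{eq:obtuse}, we offset such margins with many large negative ones. For $L\ge1$, call $\btheta$ \emph{$L$-deep} if $\cP\{\bx:\bx^T\btheta\le-L\}\ge1/4$, and \emph{$L$-shallow} otherwise. Let $S_L$ be the expected number of $k<N$ for which $\btheta_k$ is $L$-shallow.

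\begin{lemma}\label{lem:family}
There is an obtuse family for which the expected number of bad times before $N$ is at most $S_{65}+Cd$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ consist of the histories $(\bx_1,\dots,\bx_k)$, with iterates $\btheta_0,\dots,\btheta_k$, such that
\begin{enumerate}
\item[(i)] $\btheta_k$ is $65$-deep;
\item[(ii)] every closed halfspace of mass at least $1/4$ contains at least $k/8$ entries;
\item[(iii)] $\bx_i$ passes at $\btheta_{i-1}$ for at most $k/16$ indices $i$.
\end{enumerate}
Condition (i) excludes the empty history.

Let $s,s'\in\mathcal G$, where $s'=(\bx_1,\dots,\bx_k)$ has no entry that passes at $\btheta(s)$. Write $\btheta(s')=\alpha\sum_ig_i\bx_i$ with the weights $g_i\in[0,1]$ from \eqref{eq:sgd}. Each term $g_i\bx_i^T\btheta(s)$ is at most $1$. By (i) for $s$, (ii) and (iii) for $s'$, and \eqref{eq:g}, at least $k/16$ indices satisfy both $\bx_i^T\btheta(s)\le-65$ and $g_i\ge1/4$. Hence
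\[
\btheta(s)^T\btheta(s')\le\alpha k\,(1-65/64)<0.
\]

In expectation, (i) fails $S_{65}$ times before $N$, and (ii) fails at most $Cd$ times by \eqref{eq:vc}. If (iii) fails at $k<N$, then $1\le k<16K$. By \eqref{eq:budget}, this adds at most $16$.
\end{proof}

It remains to count shallow iterates. For the hinge loss we use a one-dimensional estimate that needs no moment or centering assumption.

\begin{lemma}\label{lem:walk}
Let $W_k$ be a real random walk with an arbitrary starting point and i.i.d.\ steps distributed as $X$. Let $L\ge1$ and $v=\bE\min(1,X^2/L^2)>0$. The expected number of visits to $(-L,1)$ before the walk first enters $[1,\infty)$ is at most $96/v$.
\end{lemma}

\begin{proof}
Let $I=(-2L,1)$, let $\tau$ be the entrance time to $[1,\infty)$, and fix $s\in(0,1)$. For the walk started at $y$, put
\[
\phi(y)=\bE_y\sum_{k<\tau}s^k1_{\{W_k\in I\}}.
\]
Then $\phi=\sum_ks^kQ^k1_I$, where $Qf(y)=1_{\{y<1\}}\bE f(y+X)$ is a contraction of $L^2(\R)$. Thus $\phi\in L^2(\R)$, it vanishes on $[1,\infty)$, and $\phi-sQ\phi=1_I$. Taking the inner product with $\phi$ gives
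\begin{equation}\label{eq:dirichlet}
\int_I\phi=\|\phi\|_2^2-s\,\bE\langle\phi,\phi(\cdot+X)\rangle\ge\frac s2\,\bE\|\phi-\phi(\cdot+X)\|_2^2.
\end{equation}

For $a\ne0$, put $m=\lceil3L/|a|\rceil$, so that $1/m\ge\frac14\min(1,|a|/L)$. The function $\phi(\cdot+m|a|)$ vanishes on $I$. The triangle inequality and translation invariance give
\[
\|\phi1_I\|_2\le\|\phi-\phi(\cdot+m|a|)\|_2\le m\,\|\phi-\phi(\cdot+a)\|_2.
\]
Insert this in \eqref{eq:dirichlet}, and use Cauchy--Schwarz with $|I|\le3L$:
\[
\int_I\phi\ge\frac{sv}{32}\|\phi1_I\|_2^2\ge\frac{sv}{96L}\Big(\int_I\phi\Big)^2.
\]
Letting $s\to1$, the undiscounted count $\phi_1$ satisfies $\int_I\phi_1\le96L/v$.

Now start at $w\in(-L,1)$, and lower the whole path by $t\in[0,L]$. Every visit counted in the lemma becomes a visit to $I$ before the lowered path enters $[1,\infty)$. The expected count is therefore at most $\phi_1(w-t)$. Averaging over $t$ gives $96/v$. Other starting points reduce to this case by the strong Markov property.
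\end{proof}

\begin{lemma}[Shallow iterates]\label{lem:shallow}
Let $\cP\in\cD(d,\beta)$. For the hinge loss, $S_L\le Cd(1+L^2/\beta^2)$ for all $L\ge1$. For the logistic loss, $S_{65}\le\exp\big(C(1+\sqrt d/\beta)\log(2d)\big)$.
\end{lemma}

\begin{proof}
\textbf{Hinge loss.} For a fixed vector $\bx$, put
\[
v(\bx)=\bE\min\big(1,\alpha^2(\bx^T\bxi)^2/L^2\big),\qquad\pi(\bx)=\bE\,\#\{k<N:\bx^T\btheta_k\ge1\}.
\]
By \eqref{eq:budget}, $\int\pi\,d\cP\le1$.

Call $k$ a \emph{restart} if $k=0$, or if $\bx$ or $\bxi_k$ passes at $\btheta_{k-1}$. The successive restarts are stopping times. Their expected number before $N$ is at most $1+\pi(\bx)+\bE[K]\le2+\pi(\bx)$. Let $\sigma$ be a restart and let $k\ge\sigma$ precede the next one. Then
\[
\bx^T\btheta_k=\bx^T\btheta_\sigma+\alpha\sum_{i=\sigma+1}^k\bx^T\bxi_i,
\]
and this random walk has not entered $[1,\infty)$ before time $k$. Apply Lemma~\ref{lem:walk} conditionally on $\cF_\sigma$ at each restart $\sigma<N$. When $v(\bx)>0$, this gives
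\begin{equation}\label{eq:onex}
\bE\,\#\{k<N:\bx^T\btheta_k>-L\}\le\pi(\bx)+\frac{96}{v(\bx)}\big(2+\pi(\bx)\big).
\end{equation}

Next let $\Sigma=\bE[\bar{\bxi}\bar{\bxi}^T1_{\{\bxi\in R\}}]$, with pseudoinverse $\Sigma^+$. For $\bx\in R$ we have
\[
v(\bx)\ge\min(1,\beta^2/L^2)\,\bar{\bx}^T\Sigma\bar{\bx}.
\]
Almost every $\bx\in R$ lies in the range of $\Sigma$. For such $\bx$, Cauchy--Schwarz gives $(\bar{\bx}^T\Sigma\bar{\bx})(\bar{\bx}^T\Sigma^+\bar{\bx})\ge1$. Since $\int_R\bar{\bx}^T\Sigma^+\bar{\bx}\,d\cP=\operatorname{rank}\Sigma\le d$, we obtain
\[
\int_R\frac{d\cP}{v}\le A:=d\,(1+L^2/\beta^2).
\]
By Markov's inequality, $R'=\{\bx\in R:1/v(\bx)\le8A\}$ has mass at least $3/8$. If $\btheta$ is $L$-shallow, the points of $R'$ with $\bx^T\btheta>-L$ therefore have mass at least $1/8$. Integrating \eqref{eq:onex} over $R'$ gives $S_L/8\le1+2304A$.

\textbf{Logistic loss.} Let $\bu,\bu'$ be i.i.d.\ unit vectors in $\R^d$, and put $Z=\bu^T\bu'$. Then
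\[
\bE Z^2=\|\bE\,\bu\bu^T\|_F^2\ge1/d,\qquad\bE Z^3=\|\bE\,\bu^{\otimes3}\|^2\ge0.
\]
Hence $\bE Z_+^3\ge\frac12\bE|Z|^3\ge\frac12d^{-3/2}$. Since $Z\le1$, it follows that
\begin{equation}\label{eq:corr}
\bP\Big(Z\ge\frac1{2\sqrt d}\Big)\ge\frac38\,d^{-3/2}.
\end{equation}

Suppose that $\btheta_k$ is $65$-shallow. The set $U=\{\bx\in R:\bx^T\btheta_k>-65\}$ has mass at least $1/4$. Put $n=\lceil528\sqrt d/\beta\rceil$. Consider the event that the next $n+1$ training samples lie in $U$, and that each of the first $n$ has cosine at least $1/(2\sqrt d)$ with the last. Condition on the last sample and apply Jensen's inequality and \eqref{eq:corr}. Given $\cF_k$, the event has probability at least
\[
p:=4^{-(n+1)}\big(\tfrac38d^{-3/2}\big)^n.
\]
On this event, one of these samples passes in its own round. Indeed, if the first $n$ do not, then by \eqref{eq:g} the margin of the last exceeds $-65+n\beta/(8\sqrt d)\ge1$.

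Cover the shallow times greedily by disjoint blocks of $n+1$ rounds, each beginning at a shallow time. Let $Y$ be the number of blocks that begin before $N$. Given the past, each contains a passing training sample with probability at least $p$. At most one of them extends beyond round $N-1$. Thus $p\,\bE[Y]\le1+\bE[K]\le2$, and $S_{65}\le2(n+1)/p$. This is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemmas~\ref{lem:family} and \ref{lem:shallow}, Lemma~\ref{lem:key} applies with
\begin{equation}\label{eq:B}
B=\begin{cases}Cd\,(1+\beta^{-2})&\text{for the hinge loss,}\\\exp\big(C(1+\sqrt d/\beta)\log(2d)\big)&\text{for the logistic loss.}\end{cases}
\end{equation}
The first two bounds follow from \eqref{eq:mean}.

For \eqref{eq:moment}, take $L=4(2+\Lambda)$. As in the perceptron argument, $tg(t)\le1$ gives
\[
\bE\big[\|\btheta_{k+1}\|^2-\|\btheta_k\|^2\mid\cF_k\big]\le\alpha(2+\Lambda).
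\]
When $\btheta_k$ is $L$-deep, the bound improves to $\alpha(2+\Lambda-L/2)=-\alpha(2+\Lambda)$. Sum over $k<\min(N,n)$ and use $\|\btheta_{\min(N,n)}\|^2\ge0$. This shows that the expected number of deep times in that range is at most the expected number of shallow ones. Letting $n\to\infty$ gives $\bE[N]\le2S_L$. Lemma~\ref{lem:shallow} and the inequality $\Lambda\ge\beta/2$ finish the proof.
\end{proof}

\subsection{Tails and accuracy, proof of Theorem \ref{thm:tail}}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
\textbf{The example.} Use an empty base and the $d$ directions \eqref{eq:gram}. For large $d$, put
\[
\eta=\frac x{\sqrt d}+d^{-3/4},\qquad q_j=(1-\eta)^{j-1}\quad(1\le j\le d).
\]
Then $\eta_j=\eta$ for $j<d$, and $p_d=q_d=o(e^{-x\sqrt d})$. Since $d\eta^2\to x^2$, Lemma~\ref{lem:ties} shows that the first tie is at level $d$ with probability at least $e^{-x^2}-o(1)$. A tie at level $d$ before round $e^{x\sqrt d}$ has probability at most $p_de^{x\sqrt d}=o(1)$.

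Choose $n$ with $\bP(T^*>n)\le1/d$, and apply Lemma~\ref{lem:mask} with all horizons equal to $n$. On $\{T^*\le n\}$ we have $T=T^*$ and $\acc(\btheta_T)=p_{j_T}$. Part 1 follows.

\textbf{The converse.} Take $B$ from \eqref{eq:B}. For a fixed $y>0$, set
\[
D=d^2B,\qquad n=d^3Be^{y\sqrt d},\qquad\lambda=d/n.
\]
Then $D\lambda=e^{-y\sqrt d}$, so $1-(D\lambda)^{1/(d+1)}=(y+o(1))/\sqrt d$. The right-hand side of \eqref{eq:laplace} therefore tends to $e^{-y^2}$. The left-hand side is at least $(1-e^{-d})\bP(N\ge n)$. Hence, uniformly over $\cD(d,\beta)$,
\begin{equation}\label{eq:tail}
\bP(T\ge n)\le e^{-y^2}+o(1).
\end{equation}
Since $h\le\acc$, each round terminates at an iterate of accuracy at most $a$ with probability at most $a$. Thus
\begin{equation}\label{eq:acc}
\bP\big(\acc(\btheta_T)\le a\big)\le\bP(T\ge n)+na.
\end{equation}

For the hinge loss and $y<x$, we have $n=o(e^{x\sqrt d})$. Apply \eqref{eq:tail} and \eqref{eq:acc} with $a=e^{-x\sqrt d}$, and let $y\uparrow x$. Together with Part 1, this proves Part 2.

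For the logistic loss there is $C_\beta$ such that $n=o(e^{C_\beta\sqrt d\log d})$ for every fixed $y$. Apply the same two inequalities with $a=e^{-C_\beta\sqrt d\log d}$, and let $y\to\infty$. This proves Part 3.
\end{proof}

\subsection{Infinite dimension, proof of Theorem \ref{thm:hilbert}}

\begin{proof}[Proof of Theorem \ref{thm:hilbert}]
Lemmas~\ref{lem:mask} and \ref{lem:ties} do not use finite dimension. Take an empty base and the infinite family \eqref{eq:gram}. Every distribution on this tower is separated by $G^{-1/2}\bm{\gamma}$.

Let $a\ge\max(1,2/\varepsilon)$ and $q_j=a/(a+j-1)$. Then $\eta_j=1/(a+j)$. By Lemma~\ref{lem:ties}, the probability that any tie occurs is at most
\[
\sum_{j\ge1}\frac1{(a+j-1)(a+j)}=\frac1a.
\]
Choose horizons with $(1-q_{j+1})^{n_j}\le2^{-j}/a$. Choose the lengths as in the proof of Lemma~\ref{lem:mask}, with $M_j\to\infty$. Outside an event of probability $1/a$, for every $j$ the first $n_j$ training samples include a level above $j$. In that case $k<n_{j_k}$ for all $k\ge1$, so the test can fire only at a tie. Hence $\bP(T<\infty)\le2/a\le\varepsilon$.
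\end{proof}

\subsection{Zero threshold, proof of Theorem \ref{thm:zero}}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
The variable $N_0$ is the number of rounds of the zero-overhead test with threshold $0$. For this threshold, the family of all nonempty histories is obtuse. Indeed, $\btheta(s')$ is a nonnegative combination of the entries of $s'$, and the first coefficient is positive. Only time $0$ is bad, so \eqref{eq:mean} gives $\bE[N_0]\le2^{d+1}$.

For the converse, use an empty base and the $d+1$ directions of a regular simplex, with $p_j$ proportional to $\delta^j$ for a small $\delta>0$. Lemma~\ref{lem:mask}, with all horizons equal to $n$, gives $N_0\ge\min(T^*+1,n)$. Let $V_j$ be the expected number of $k\le T^*$ with $j_k=j$, so that $V_0=1$. In the zero-overhead version, a round that raises the level is never a tie. The argument for \eqref{eq:doubling} thus gives
\[
V_j\ge\frac{p_j}{q_j}\sum_{i<j}V_i\ge(1-\delta)\sum_{i<j}V_i.
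\]
Therefore $\bE[T^*+1]\ge(2-\delta)^{d+1}$. Let $n\to\infty$, and then let $\delta\to0$.
\end{proof}

\section{Conclusions}

Under a condition that only fixes the scale of the data, the test of \citet{BPV} terminates in finite expected time on every distribution in $\R^d$. At a fixed scale, its worst-case expected time is $2^{d+o(d)}$. With constant probability it can return a classifier that is correct on only an $e^{-\sqrt d}$ fraction of a separable distribution. Any extension of the dimension-free or accuracy guarantees, and any termination theorem for kernels, therefore needs a further hypothesis on the data.

Two gaps remain. For the hinge loss, our bounds on the expected time differ by a factor of at most $Cd$. For the logistic loss, we have not determined the joint dependence on $d$ and $\beta$, and the exponents in Theorem~\ref{thm:tail} differ by a factor of order $\log d$. A bound $S_{65}=e^{o(\sqrt d)}$ at fixed $\beta$ would extend the limit $e^{-x^2}$ to that loss.

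\end{document}
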